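# The Cost of Learning with Black-Box Local Search Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

A local search heuristic can serve as a trainable layer once its moves are turned into Metropolis–Hastings proposals. This requires the probability of each move and of its reverse. We determine the cost of doing without these probabilities, when new solutions are accessible only by sampling moves and neighborhoods have size at most $D$.

For uniform moves, we give an exact MCMC step that uses $O(\sqrt D)$ expected calls and retains at least half of each Metropolis–Hastings move probability. This cost is optimal. If move probabilities are only known to lie in $[1/D,\kappa/D]$, for a fixed $\kappa>1$, every such step needs $\Omega(D)$ calls. Learning is strictly cheaper in this case. For well-specified, well-conditioned linear models, large $D$ and small $\varepsilon$, the minimax number of calls for parameter error $\varepsilon$ is
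$$\varepsilon^{-2}D\exp\big(-\sqrt{8\lambda\ln D}\big),\qquad \lambda=\ln\tfrac{\sqrt\kappa+1}{\sqrt\kappa-1},$$
up to a factor $O(\ln^3D)$. It is $\Theta(\varepsilon^{-2}\sqrt D)$ for uniform moves and $\Theta(\varepsilon^{-2}D)$ for general moves. Stochastic gradient descent on Fenchel-Young losses attains the upper bounds. The lower bounds hold for every adaptive learner in this oracle model, even with unlimited labeled data.

## 1 Introduction

Vivier-Ardisson, Blondel and Parmentier (2025) train models whose output layer is a hard combinatorial problem,
$$\theta\mapsto\arg\max_{y\in\mathcal Y}\ \langle\theta,y\rangle+\varphi(y).$$
They use the random moves of a local search heuristic as the proposal $q$ of a Metropolis–Hastings (MH) chain. Their Proposition 3 shows that a single step from the label gives an unbiased gradient of a convex Fenchel-Young loss.

That step needs the correction ratio $q(z,y)/q(y,z)$. For their routing moves, deriving it takes a long case analysis (their Appendix C.5). They list this need to open the solver as their first limitation, and regard it as the source of their guarantees. We ask how far the guarantees extend when the solver only exposes a routine that returns a random neighbor.

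The answer depends sharply on how uniform the moves are (Table 1). Our contributions are as follows.

- For uniform moves, we replace the ratio by a race between two clocks driven by birthday collisions. The step is exact and costs $O(\sqrt D)$ calls, against order $D$ for the existing two-coin method (Proposition 1).
- We prove matching lower bounds for exact steps comparable to MH. Allowing any fixed amount of non-uniformity raises their cost to $\Omega(D)$ (Proposition 2).
- For nearly uniform moves, we construct unbiased gradients that cost less than an exact step, by a factor exceeding every power of $\ln D$ (Proposition 3).
- For well-conditioned linear models and small target error, we show that these methods are minimax optimal among all learners, up to $O(\ln^3D)$ in the nearly uniform case (Proposition 4).
- For exponentially large neighborhoods, even the code of the move routine does not permit polynomial-time learning in general, unless quadratic residuosity is easy (Proposition 5).

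**Table 1.** Worst-case expected numbers of calls, as defined in Sections 3.1 and 4.3.

| Moves | One exact step | Learning (calls $\times\,\varepsilon^2$) |
|---|---|---|
| Any, with ratios supplied | $1$ | $O(1)$ |
| Black-box, uniform | $\Theta(\sqrt D)$ | $\Theta(\sqrt D)$ |
| Black-box, nearly uniform | $\Theta(D)$ | $De^{-\sqrt{8\lambda\ln D}}$, up to $O(\ln^3D)$ |
| Black-box, general | $\Theta(D)$ | $\Theta(D)$ |

## 2 Background and related work

### 2.1 Problem setup

An *instance* consists of a finite set $\mathcal Y\subset\mathbb R^d$, a function $\varphi$, an undirected neighborhood system $\mathcal N$ without loops, and a proposal $q$. The support of $q(y,\cdot)$ is $\mathcal N(y)$ or $\mathcal N(y)\cup\{y\}$, and $q$ does not depend on $\theta$. We set the temperature to one and write
$$\pi_\theta(y)\propto e^{\langle\theta,y\rangle+\varphi(y)},\qquad r_\theta(y,z)=\pi_\theta(z)/\pi_\theta(y).$$
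For $z\ne y$, the MH kernel is $P_\theta(y,z)=\min\{q(y,z),\,r_\theta(y,z)q(z,y)\}$.

**Move oracle.** A *call* at $y$ returns an independent draw from $q(y,\cdot)$. An algorithm starts from a given solution and may call at any solution it has seen. It can read the coordinates and the value of $\varphi$ of those solutions. It has no other access to $\mathcal Y$, $\mathcal N$ or $q$. Algorithms may be randomized and must halt almost surely. Only calls are counted.

**Classes of moves.** The algorithm knows that the instance lies in one of three classes.

- *Uniform:* $q(y,z)=1/|\mathcal N(y)|$ for $z\in\mathcal N(y)$, and $|\mathcal N(y)|\le D$.
- *Nearly uniform:* $1/D\le q(y,z)\le\kappa/D$ for $z\in\mathcal N(y)$.
- *General:* $|\mathcal N(y)|\le D$. This class contains the other two.

The uniform knapsack swap of Vivier-Ardisson et al. (2025) is of the first kind. Their routing moves use a softmax over bounded scores, which motivates the second. We fix $\kappa>1$, allow constants to depend on it, and put
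$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\lambda=\ln\frac1\rho,\qquad\Phi(D)=De^{-\sqrt{8\lambda\ln D}}.$$

### 2.2 MCMC with intractable ratios

The two-coin algorithm of Gonçalves et al. (2017) implements the acceptance rule of Barker (1965) using coins of unknown bias. Kakkad and Vats (2024) apply it to proposals that can be evaluated up to a normalizing constant. Our general-class step is a direct application of this algorithm. Our uniform-class step builds on the classical use of collisions to estimate a population size (Goodman, 1953).

Vivier-Ardisson et al. (2026) avoid acceptance ratios through regularized large neighborhood search. Their exact sampler needs a stronger oracle, which samples local Gibbs distributions. Analyses of contrastive divergence, such as Glaser et al. (2024), take an invariant kernel as given.

### 2.3 Support size estimation

Moment matching and Chebyshev approximation are standard tools for estimating the support size of a distribution (Raskhodnikova et al., 2009; Wu and Yang, 2019), and we use both. The closest work is Eden et al. (2021). Given constant-factor approximations of the probabilities, they obtain error $\varepsilon D$ from $O(kD^{1-1/k})$ samples with $k=O(\log(1/\varepsilon))$, and prove a lower bound of similar form.

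Using such an estimator on each training example loses its advantage as $\varepsilon\to0$. We remove the bias by randomized truncation (Rhee and Glynn, 2015). Our lower bound also needs a further argument, because a learner can spread its calls adaptively over arbitrarily many distributions. The two bounds identify the constant $8\lambda$ in the exponent.

## 3 Ratio-free MCMC layers

### 3.1 From collisions to acceptance probabilities

An *exact step* for a class takes $(\theta,y)$, returns a solution it has seen, and leaves $\pi_\theta$ invariant on every instance of the class. It is *$c$-competitive* if its kernel satisfies $K_\theta(y,z)\ge cP_\theta(y,z)$ for all $z\ne y$. Its *cost* is the expected number of calls when $y\sim\pi_\theta$, in the worst case over instances and $\theta$.

We implement Barker's kernel,
$$B_\theta(y,z)=\frac{q(y,z)\,r_\theta(y,z)\,q(z,y)}{q(y,z)+r_\theta(y,z)\,q(z,y)},\qquad z\in\mathcal N(y).\tag{1}$$
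It is reversible for $\pi_\theta$, and it is $\frac12$-competitive because $ab/(a+b)\ge\frac12\min(a,b)$.

> **Algorithm 1 (Birthday step).**
>
> $\mathrm{Clock}(y,z)$: set $A=\{z\}$ and $\tau=0$, then repeat:
> 1. Add to $\tau$ an independent exponential variable of mean $|A|$.
> 2. Call at $y$. If the answer lies in $A$, return $\tau$. Otherwise add it to $A$.
>
> $\mathrm{Step}(\theta,y)$:
> 1. Call at $y$ to obtain $z$.
> 2. Set $\tau=\mathrm{Clock}(y,z)$ and $\tau'=\mathrm{Clock}(z,y)$.
> 3. Return $z$ if $r_\theta(y,z)\,\tau>\tau'$, and $y$ otherwise.

When $|A|=k$, calls finish at rate $1/k$ and collide with probability $k/|\mathcal N(y)|$. The clock therefore stops at the constant rate $q(y,z)$, although this number is never computed.

**Proposition 1 (Exact steps).**

1. *For uniform moves, Algorithm 1 has kernel $B_\theta$ and makes at most $3+3\sqrt D$ expected calls from any starting point.*
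2. *For general moves, the two-coin algorithm implements $B_\theta$ with $1+\mathbb E_{\pi_\theta}|\mathcal N(Y)|\le1+D$ expected calls when $y\sim\pi_\theta$.*

The proof is in Appendix A.1.

### 3.2 Optimality

**Proposition 2 (Lower bounds for exact steps).** *For large $D$, every $c$-competitive exact step costs $\Omega(c\sqrt D)$ on the uniform class, and $\Omega(cD)$ on the nearly uniform and general classes.*

The proof, in Appendix A.3, does not assume reversibility. The reason for the second bound is that any solution returned by the oracle is biased toward being over-proposed. With $o(D)$ calls, no rule for choosing among these solutions can undo the bias.

## 4 Loss functions and theoretical analysis

### 4.1 Associated Fenchel-Young losses

Consider the smooth convex loss
$$\ell(\theta;y)=\sum_{z\in\mathcal N(y)}q(y,z)\ln\Big(1+r_\theta(y,z)\frac{q(z,y)}{q(y,z)}\Big).$$
This is the conditional noise-contrastive loss of Ceylan and Gutmann (2018). Its gradient is $\sum_zB_\theta(y,z)(z-y)$. Hence, if $y^{(1)}$ is the output of either step of Proposition 1, then $y^{(1)}-y$ is an unbiased gradient.

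Following Vivier-Ardisson et al. (2025), let $\Omega_y$ be the conjugate of $\theta\mapsto\langle\theta,y\rangle+\ell(\theta;y)$. The Fenchel-Young loss (Blondel et al., 2020) generated by $\Omega_y$ is
$$\Omega_y^*(\theta)+\Omega_y(y)-\langle\theta,y\rangle=\ell(\theta;y)-\inf\ell(\cdot\,;y).$$
Their one-step guarantee thus survives without ratios.

### 4.2 Gradients that are cheaper than steps

For nearly uniform moves, apply the same construction to the symmetric proposal that gives each neighbor probability $1/D$. The loss and kernel become
$$\bar\ell(\theta;y)=\frac1D\sum_{z\in\mathcal N(y)}\ln\big(1+r_\theta(y,z)\big),\qquad\bar B_\theta(y,z)=\frac1D\,\frac{r_\theta(y,z)}{1+r_\theta(y,z)}.$$
This kernel is $\frac1{2\kappa}$-competitive, so sampling from it costs $\Omega(D)$ calls. A gradient estimator can be cheaper because it may use negative weights.

**Proposition 3 (Signed weights).** *For nearly uniform moves and large $D$, there is an algorithm that, given $y$, makes $O(\Phi(D)\ln^3D)$ expected calls and returns real weights $\omega_z$, supported on the neighbors it has seen, such that*
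$$\mathbb E\,\omega_z=\frac1D\quad\text{for all }z\in\mathcal N(y),\qquad\mathbb E\Big\|\sum_z\omega_zh(z)\Big\|^2=O(1)$$
*for every vector-valued function $h$ with $\|h(z)\|\le1$.*

The proof is in Appendix A.4. In particular, $\sum_z\omega_z\frac{r_\theta(y,z)}{1+r_\theta(y,z)}(z-y)$ is an unbiased estimator of $\nabla\bar\ell(\theta;y)$.

### 4.3 Minimax cost in the conditional setting

A *learning problem* supplies i.i.d. examples. Each has its own instance from the given class, a feature matrix $X$, and a label $y\sim\pi_{Xw^\star}$. We assume that $\|w^\star\|\le1$ and that $\|X^\top(z-z')\|\le1$ for all neighbors $z,z'$.

The problem is *$\mu$-regular* if one MH step $y^{(1)}$ from the label, at the true parameter, satisfies
$$\mathbb E\big[X^\top(y^{(1)}-y)(y^{(1)}-y)^\top X\big]\succeq\mu I.$$
On such problems, the one-step method with ratios reaches error $\varepsilon$ with $O(\mu^{-2}\varepsilon^{-2})$ calls (Appendix A.5).

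A learner sees $X$ and $y$ and has a move oracle for each example. It may request any number of examples and revisit them adaptively. It does not know the distribution of instances. Let $M(\varepsilon)$ be the infimum of the worst-case expected number of calls, over learners with $\mathbb E\|\hat w-w^\star\|^2\le\varepsilon^2$ on all $\mu$-regular problems.

**Proposition 4 (Main result).** *Fix $\kappa>1$ and $0<\mu\le1/(6\kappa)$. For all large $D$ and all $0<\varepsilon\le\varepsilon_0$, the following hold, with constants depending only on $\kappa$ and $\mu$.*

1. *Uniform moves: $M(\varepsilon)=\Theta(\sqrt D/\varepsilon^2)$.*
2. *Nearly uniform moves: $M(\varepsilon)=\Omega(\Phi(D)/\varepsilon^2)$ and $M(\varepsilon)=O(\Phi(D)\ln^3D/\varepsilon^2)$.*
3. *General moves: $M(\varepsilon)=\Theta(D/\varepsilon^2)$.*

*Here $\varepsilon_0=1/72$ in cases 1 and 3, and $\varepsilon_0=e^{-O(\sqrt{\ln D})}$ in case 2. Projected stochastic gradient descent attains the upper bounds with $O(\varepsilon^{-2})$ examples. The lower bounds hold already for scalar $w^\star$, binary solutions, connected neighborhood graphs and $\varphi=0$.*

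The proof is in Appendix A.5. Labels alone cannot tell whether a kind of solution is frequent because it is rewarded or because there are many solutions of that kind. The correction ratio separates these explanations. Without it, the learner has to count solutions by sampling moves.

The lower bounds place no restriction on the loss. They also cover, for example, perturbation methods wrapped around any heuristic built from the move oracle.

### 4.4 Access to the code

**Proposition 5.** *Suppose a randomized polynomial-time learner, given the code of the move routine, has root mean squared error at most $1/10$ on every $1$-regular problem with uniform moves, with no bound on $D$. Then quadratic residuosity is decidable in randomized polynomial time.*

The proof, in Appendix A.6, follows the standard link between residuosity and comparing entropies of samplers (see Goldreich and Vadhan, 1999, for the latter problem). The learner is not given a feasibility test.

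## 5 Conclusion, limitations and future work

The one-step Fenchel-Young guarantee does not require correction ratios. Without them, the worst-case number of moves needed for learning grows by a factor of order $\sqrt D$ for uniform proposals, and $D^{1-o(1)}$ once any fixed non-uniformity is allowed.

**Limitations.** The lower bounds use synthetic instances. Known structure can remove the cost, and symmetric proposals need no correction at all. Proposition 3 assumes that $D$ and $\kappa$ are known, and its advantage is asymptotic. We do not treat proposals that depend on $\theta$, and we report no experiments.

**Future work.** The factor $\ln^3D$ in Proposition 4 remains open. So does the cost of a long chain on one fixed instance, where calls can be reused across steps.

## References

- A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Australian Journal of Physics*, 1965.
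- M. Blondel, A. Martins, V. Niculae. Learning with Fenchel-Young losses. *JMLR*, 2020.
- C. Ceylan, M. Gutmann. Conditional noise-contrastive estimation of unnormalised models. *ICML*, 2018.
- T. Eden, P. Indyk, S. Narayanan, R. Rubinfeld, S. Silwal, T. Wagner. Learning-based support estimation in sublinear time. arXiv:2106.08396, 2021.
- P. Glaser, K. H. Huang, A. Gretton. Near-optimality of contrastive divergence algorithms. *NeurIPS*, 2024.
- O. Goldreich, S. Vadhan. Comparing entropies in statistical zero knowledge with applications to the structure of SZK. *CCC*, 1999.
- F. Gonçalves, K. Łatuszyński, G. Roberts. Barker's algorithm for Bayesian inference with intractable likelihoods. arXiv:1709.07710, 2017.
- L. Goodman. Sequential sampling tagging for population size problems. *Annals of Mathematical Statistics*, 1953.
- D. Kakkad, D. Vats. Exact MCMC for intractable proposals. arXiv:2410.10282, 2024.
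- S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- G. Vivier-Ardisson, M. Blondel, A. Parmentier. Learning with local search MCMC layers. arXiv:2505.14240, 2025.
- G. Vivier-Ardisson, L. Demonet, A. Parmentier, M. Blondel. Regularized large neighborhood search. arXiv:2606.02294, 2026.
- Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

## Notation

Throughout the appendix, $D$ is a sufficiently large integer and $L=\ln D$. For an ordered pair $(y,z)$, we abbreviate $q=q(y,z)$, $q'=q(z,y)$ and $r=r_\theta(y,z)$.

For $0<a_1<a_2$ and $u(\psi)=\frac{a_1+a_2}2-\frac{a_2-a_1}2\cos\psi$, the Poisson kernel expansion reads
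$$\frac1{u(\psi)}=\frac1{\sqrt{a_1a_2}}\Big(1+2\sum_{j\ge1}\tilde\rho^{\,j}\cos j\psi\Big),\qquad\tilde\rho=\frac{\sqrt{a_2}-\sqrt{a_1}}{\sqrt{a_2}+\sqrt{a_1}}.\tag{2}$$

## A Proofs

### A.1 Proof of Proposition 1

**Uniform moves.** Let $n=|\mathcal N(y)|$, and let $\tau_k$ be the time still to be added when $|A|=k$. We show by downward induction that $\tau_k$ is exponential with mean $n$. This is clear for $k=n$. For $k<n$ and $x\ge0$,
$$\mathbb Ee^{-x\tau_k}=\frac1{1+kx}\Big(\frac kn+\frac{1-k/n}{1+nx}\Big)=\frac1{1+nx}.$$
Given $z$, the two clocks are therefore independent exponentials of rates $q$ and $q'$. Thus $\mathbb P(r\tau>\tau')=rq'/(q+rq')$, which gives (1). The expected number of calls of one clock is
$$\sum_{k=0}^{n-1}\prod_{i=1}^k(1-i/n)\le\sum_{k\ge0}e^{-k^2/(2n)}\le1+\tfrac32\sqrt n.$$

**General moves.** Draw $z$, and stop if $z=y$. Otherwise repeat the following round. With probability $r/(1+r)$, call at $z$ and accept if the answer is $y$. With the remaining probability, call at $y$ and reject if the answer is $z$.

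The acceptance probability is $rq'/(q+rq')$, and the expected number of rounds is
$$\frac{1+r}{q+rq'}=\frac{\pi_\theta(y)+\pi_\theta(z)}{\pi_\theta(y)q+\pi_\theta(z)q'}.\tag{3}$$
At stationarity, the edge $\{y,z\}$ is proposed with probability $\pi_\theta(y)q+\pi_\theta(z)q'$. It thus contributes $\pi_\theta(y)+\pi_\theta(z)$ expected rounds. Summing over edges gives $\mathbb E_{\pi_\theta}|\mathcal N(Y)|$. ∎

### A.2 Hard instances

**Two-level instances.** Let $p$ be a positive probability vector on $n(p)\le D$ points. Take $\mathcal Y=\mathcal Y_0\cup\mathcal Y_1\subset\{0,1\}^d$, with $|\mathcal Y_0|=D$, $|\mathcal Y_1|=n(p)$ and $\varphi=0$. The first coordinate of a solution is its *level*. The other coordinates form a *name*, assigned by a uniformly random injection within each level.

A call at $\mathcal Y_1$ returns a uniform element of $\mathcal Y_0$. A call at $\mathcal Y_0$ returns a *draw* from $p$ on $\mathcal Y_1$. The neighborhood graph is complete bipartite.

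An example of level $b$ has a label uniform on $\mathcal Y_b$. Its *pattern* records the equalities among the label and the successive draws. Everything an algorithm sees can be simulated from $b$, the pattern and independent randomness.

To a law $\sigma$ of $p$ we associate a pattern law at each level. At level 0 we draw $p$ from $\sigma$. At level 1 we draw it from the size-biased law, proportional to $n(p)\sigma(dp)$.

**Couplings.** Two laws $\sigma_-,\sigma_+$ are *$m$-coupled* if, at each level, there are jointly distributed

- patterns $S^-,S^+$ with the associated laws,
- a random element $Z$ that determines a pattern $S^0$, and
- an index $J\in\{1,2,\dots,\infty\}$,

such that the three patterns agree before draw $J$ and, for some $\xi\ge0$,
$$\mathbb P(J\le j\mid Z)\le j/m+\xi(Z)\quad\text{for all }j\ge1,\qquad\mathbb E\,\xi(Z)\le1/m.\tag{4}$$

Consider independent examples, each with a level, a sign and a coupling, where the sign and the coupling are independent given the level. We answer from $S^0$ until draw $J$ is requested. At that point we *open* the example: we read its sign and continue with $S^-$ or $S^+$ accordingly. This simulates the oracle exactly.

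**Lemma 1.** *If $m\ge4$, every algorithm satisfies $\mathbb E[\#\text{opened examples}]\le\frac{20}m\,\mathbb E[\#\text{calls}]$.*

*Proof.* Fix an example. Condition on its level, its sign, the other examples and all auxiliary randomness. Let $N\in\{0,1,\dots,\infty\}$ be the number of draws the algorithm would request from this example if it were always answered from $S^0$.

Then $N$ is a function of $Z$. The example is opened exactly when $J\le N$, and the actual run requests at least $\min(N,J)$ draws from it. Whether $N\ge1$ does not depend on $Z$, so we may assume $N\ge1$.

Put $N'=\min(N,\lfloor m/4\rfloor)$. Since $\lfloor m/4\rfloor\ge m/8$, (4) gives $\mathbb P(J\le N\mid Z)\le8N'/m+\xi$. If $\xi\le1/4$, it also gives $\mathbb P(J>N'\mid Z)\ge1/2$, and so $\mathbb E[\min(N,J)\mid Z]\ge N'/2$. Hence
$$\mathbb P(J\le N\mid Z)\le\frac{16}m\,\mathbb E[\min(N,J)\mid Z]+4\xi,$$
and this holds trivially when $\xi>1/4$. Finally, $4\,\mathbb E\xi\le\frac4m\le\frac4m\mathbb E\min(N,J)$. Take expectations and sum over examples. ∎

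Write the mean support sizes under $\sigma_\pm$ as $\bar n(1\pm g)$.

**Lemma 2.** *Each class contains two-level instances given by an $m$-coupled pair, with the following parameters.*

1. *Uniform: $m=\sqrt D/2$ and $g=1/3$.*
2. *Nearly uniform: $m=D^{1-1/k}/16$ and $g=(1+o(1))\rho^{k-1}$, where $k=\lceil\sqrt{L/(2\lambda)}\rceil$.*
3. *General: $m=D/5$ and $g=1/3$.*

*Every $p$ that occurs satisfies $\sum_z\min(p(z),1/D)\ge1/(3\kappa)$.*

*Proof.* Put $n=\lfloor D/2\rfloor\ge3D/8$. In each construction, at least $D/(3\kappa)$ points have mass at least $1/D$, which gives the last claim.

**Uniform moves.** Let $p$ be uniform on $n$ points under $\sigma_-$, and on $2n$ points under $\sigma_+$. Take $Z$ constant and let $S^0$ have no equalities. Let $J$ be the first draw that creates an equality in either pattern. Then
$$\mathbb P(J\le j)\le\min\Big\{1,\binom{j+1}2\frac3{2n}\Big\}\le\min\{1,4j^2/D\}\le2j/\sqrt D.$$

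**General moves.** Keep $\sigma_-$. Under $\sigma_+$, there are $n$ heavy points of mass $(1-1/D)/n$ and $n$ light points of mass $1/(nD)$.

Let $Z$ be an i.i.d. uniform sequence on $n$ points, and let $S^0$ be its pattern with a label distinct from all draws. Use $Z$ as the draws for $S^-$. For $S^+$, replace each draw independently, with probability $1/D$, by a uniform light point. Choose both labels independently of $Z$. Let $J$ be the first draw that is replaced or that hits a label. Then
$$\mathbb P(J\le j\mid Z)\le j\Big(\frac1D+\frac1n+\frac1{2n}\Big)\le\frac{5j}D.$$

**Nearly uniform moves: the two laws.** In (2), take $a_1=1+1/L$ and $a_2=\kappa(1-1/L)$. With $\psi$ a uniform angle, define measures $\nu_\pm$ on $[a_1,a_2]$ by
$$\int f\,d\nu_\pm=D\,\mathbb E\Big[\frac{f(u(\psi))}{u(\psi)}\big(1\pm\cos((k-1)\psi)\big)\Big].$$
By orthogonality of cosines, $\int u\,d\nu_\pm=D$, and the differences $\delta_i=\int u^i\,d(\nu_+-\nu_-)$ satisfy
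$$\delta_i=0\quad(1\le i<k),\qquad|\delta_i|\le2D\kappa^{i-1}\quad(i\ge k).\tag{5}$$
By (2), the total masses are $D(1\pm\tilde\rho^{\,k-1})/\sqrt{a_1a_2}$.

Draw a Poisson configuration of weights with intensity $\nu_\pm$. Call it *good* if its total weight is within $D/L$ of $D$. The normalized weights of a good configuration lie in $[1/D,\kappa/D]$. Let $\sigma_\pm$ be their law, conditioned on being good.

The total weight has mean $D$ and variance at most $\kappa D$. By Chebyshev's inequality, the configuration is bad with probability at most $4\kappa L^2/D$. The same bound holds if one point of weight at most $\kappa$ is added.

The number of points has variance at most $D$. By Cauchy–Schwarz, conditioning changes its mean by $O(\sqrt D)=o(\rho^kD)$. Since $\tilde\rho=\rho(1+O(1/L))$ and $k=O(\sqrt L)$, we obtain $g=(1+o(1))\rho^{k-1}$.

Size-biasing a Poisson configuration and marking a uniform point amounts to adding an independent marked point, with law proportional to the intensity (Mecke's formula). At level 1 we therefore add such a point as the label, and condition the enlarged configuration on being good.

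**Nearly uniform moves: the common part.** Ignore the conditioning for now. Let each point of weight $u$ ring at the times of an independent Poisson process of rate $u$. The successive ringing points are i.i.d. draws from the normalized weights.

Put $s=D^{-1/k}=e^{-\Theta(\sqrt L)}$. Call the set of ring times of one point in $[0,s]$ a *cluster*. The numbers of clusters of sizes $j\ge1$ are independent Poisson variables with means
$$\Lambda_j^\pm=\int e^{-su}\frac{(su)^j}{j!}\,d\nu_\pm.$$
Given the sizes, all ring times are independent and uniform on $[0,s]$. Expanding the exponential and using (5) and $Ds^k=1$,
$$\sum_{j\ge1}j|\Lambda_j^+-\Lambda_j^-|\le\sum_{i\ge k}\frac{2^{i-1}s^i|\delta_i|}{(i-1)!}\le\frac{2(2\kappa)^{k-1}e^{2\kappa s}}{(k-1)!}\le1.\tag{6}$$

Generate the two cluster processes from one *common* process, with means $\min(\Lambda_j^-,\Lambda_j^+)$, and two independent surplus processes. Complete each to a full configuration and ring history using its conditional law. At level 1, add the two marked points independently.

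The common clusters of size one form a Poisson process on $[0,s]$ of rate at least $De^{-\kappa s}\ge D/2$. Extend it independently to $[0,\infty)$. Let $Z$ consist of the common process and this extension. Let $S^0$ be the pattern of the common rings in $[0,s]$, continued by fresh points, with a label distinct from all draws.

**Nearly uniform moves: the index $J$.** Call a ring *stray* if it belongs to a surplus cluster or to a marked point. Stray rings are independent of $Z$. By (6), their expected number in $[0,x]$ is at most $x/s+2\kappa x\le2x/s$ for $x\le s$.

Let $t_j$ be the time of the $j$-th common ring in $[0,s]$, with $t_j=\infty$ if there is none. If either configuration is bad, set $J=1$ and resample each bad one, with its rings, from its conditioned law. Otherwise let $J$ be the least $j$ such that $t_j=\infty$ or a stray ring occurs by time $t_j$. The patterns now have the required laws and agree before draw $J$. Moreover,
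$$\mathbb P(J\le j\mid Z)\le2\min(t_j,s)/s+\mathbb P(\text{either is bad}\mid Z).$$

Comparison with the extended process gives $\min(t_j,s)\le2\Gamma_j/D$, where the $\Gamma_j$ are the arrival times of a unit-rate Poisson process determined by $Z$. Put $V=\sup_{j\ge0}(\Gamma_j-2j)$, with $\Gamma_0=0$. The sequence $e^{(\Gamma_j-2j)/2}$ is a supermartingale, since each factor has mean $2/e$. Hence $\mathbb P(V>x)\le e^{-x/2}$ and $\mathbb EV\le2$. We obtain
$$\mathbb P(J\le j\mid Z)\le\frac{8j}{sD}+\xi,\qquad\xi=\frac{4V}{sD}+\mathbb P(\text{either is bad}\mid Z).$$
Finally, $\mathbb E\xi\le8/(sD)+8\kappa L^2/D\le16/(sD)$. This proves (4) with $m=sD/16$. ∎

### A.3 Proof of Proposition 2

Let $C$ be the cost of the step. We take $\theta=0$ and $\varphi=0$, so $\pi_\theta$ is uniform.

**Uniform moves.** Use the uniform pair of Lemma 2. Let $f_b^\pm$ be the probability of changing level from a uniform start in $\mathcal Y_b$, averaged over names. Invariance gives
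$$Df_0^-=nf_1^-,\qquad Df_0^+=2nf_1^+.$$
Under sign $-$, each level has stationary mass at least $1/4$, so the step makes at most $4C$ expected calls from either level. The runs for the two signs coincide unless the example is opened. Lemma 1 thus gives $|f_b^+-f_b^-|\le\eta:=80C/m$. Therefore
$$nf_1^-\ge Df_0^+-D\eta\ge2nf_1^--2D\eta,$$
and $f_1^-\le6\eta$. On this instance MH leaves level 1 with probability one, so $f_1^-\ge c$. Hence $C\ge c\sqrt D/960$.

**Nearly uniform moves.** Take the complete graph on $n=2\lfloor D/(\kappa+1)\rfloor$ solutions, and a uniformly random subset $H$ of size $n/2$. A call draws $z$ with probability $\kappa/D$ if $z\in H$, and with probability $1/D$ otherwise. With the remaining probability, which does not depend on $H$, it draws nothing and returns its input. This proposal is nearly uniform.

Start from a uniform $y$. Condition on $y$, the algorithm's coins and the outcomes of all its calls. This fixes the output $z^\star$, the number of calls $N$, and the number $N_z$ of draws of each $z$. The posterior of $H$ is proportional to $\kappa^{\sum_{z\in H}N_z}$.

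Let $x$ be the posterior probability that $z^\star\in H$. Put $\beta=\kappa$ if $z^\star\ne y$, and $\beta=1$ otherwise. Since $z^\star$ has been seen, $\kappa^{N_{z^\star}}\ge\beta$. For each $z$ that was never drawn, exchanging $z$ and $z^\star$ shows that, under the posterior,
$$\mathbb P(z^\star\in H,\ z\notin H)\ge\beta\,\mathbb P(z^\star\notin H,\ z\in H).$$
Summing over these $z$ gives $x\,n/2\ge\beta(1-x)(n/2-N)$. It follows that
$$x\ge\frac\beta{1+\beta}-\frac{2N}n.$$
Invariance forces $\mathbb Ex=1/2$. Taking expectations,
$$\frac{2C}n\ge\frac{\kappa-1}{2(\kappa+1)}\,\mathbb P(z^\star\ne y).$$
MH moves with probability at least $(n-1)/D$, so $\mathbb P(z^\star\ne y)\ge c(n-1)/D$. Hence $C=\Omega(cD)$. The general class contains these instances. ∎

### A.4 Proof of Proposition 3

**Expansion.** Put $u_z=Dq(y,z)\in[1,\kappa]$. With $T_j$ the Chebyshev polynomials, define for $k\ge1$
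$$R_k(u)=u\,T_{k-1}\Big(\frac{\kappa+1-2u}{\kappa-1}\Big).$$
Then $R_k$ has degree $k$, $R_k(0)=0$, and $|R_k(u)|\le u$ on $[1,\kappa]$. By (2), $\sum_kc_kR_k(u)=1$ on this interval, where $c_1=\kappa^{-1/2}$ and $c_k=2\kappa^{-1/2}\rho^{k-1}$ for $k\ge2$.

**One term.** Let $N$ be Poisson with mean $su$. For a polynomial $R$, define $\hat R(N)$ by replacing each $u^i$ with $N(N-1)\cdots(N-i+1)/s^i$. Comparing coefficients in
$$\mathbb E\big[(1+x/s)^N(1+x'/s)^N\big]=e^{u(x+x')+uxx'/s}$$
gives
$$\mathbb E\hat R(N)=R(u),\qquad\operatorname{Var}\hat R(N)=\sum_{i\ge1}\frac{(u/s)^i}{i!}R^{(i)}(u)^2.$$

Markov's polynomial inequality states that $\max|R'|\le\frac{2k^2}{\kappa-1}\max|R|$ on $[1,\kappa]$ whenever $\deg R\le k$. Iterating it, and choosing
$$s=s_k:=\frac{4\kappa k^4}{(\kappa-1)^2}\,D^{-1/k},$$
we get $\operatorname{Var}\hat R_k(N)\le\kappa^2\sum_{i=1}^kD^{i/k}/i!\le2\kappa^2D$.

*Batch $k$* makes a Poisson number of calls at $y$, with mean $s_kD$. The counts $N_{k,z}$ of the neighbors are independent Poisson variables with means $s_ku_z$. Put
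$$G_k=\frac1D\sum_{z\in\mathcal N(y)}\hat R_k(N_{k,z})h(z).$$
Its mean has norm at most $\sum_zu_z/D\le1$. Since $|\mathcal N(y)|\le D$, its total variance is at most $2\kappa^2$. Thus $\mathbb E\|G_k\|^2\le3\kappa^2$.

**Random truncation.** Put $\Sigma=\sum_kc_k\sqrt{s_k}$ and $\alpha_k=\min(1,c_k\Sigma/\sqrt{s_k})$. Run each batch $k$ independently with probability $\alpha_k$. Only finitely many are run, since $\sum_k\alpha_k<\infty$. Return
$$\omega_z=\frac1D\sum_{k\text{ run}}\frac{c_k}{\alpha_k}\hat R_k(N_{k,z}).$$
Unseen neighbors get weight zero because $\hat R_k(0)=0$.

The contributions of the batches to $\sum_z\omega_zh(z)$ are independent, and their means are absolutely summable. Their variances sum to at most
$$3\kappa^2\sum_kc_k^2/\alpha_k\le3\kappa^2\Big(1+\sum_kc_k^2\Big)=O(1).$$
The series therefore converges in mean square. This gives the second-moment bound and, taking $h$ to be an indicator, $\mathbb E\omega_z=\frac1D\sum_kc_kR_k(u_z)=\frac1D$.

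**Cost.** The expected number of calls is $D\sum_k\alpha_ks_k\le D\Sigma^2$, and
$$\Sigma=O\Big(\sum_kk^2e^{-\lambda k-L/(2k)}\Big).$$
For $k\le2\sqrt{2L/\lambda}$, use $\lambda k+L/(2k)\ge\sqrt{2\lambda L}$. For larger $k$, use $\lambda k\ge\sqrt{2\lambda L}+\lambda k/2$. Hence $\Sigma=O(L^{3/2}e^{-\sqrt{2\lambda L}})$ and $D\Sigma^2=O(L^3\Phi(D))$. ∎

### A.5 Proof of Proposition 4

**Upper bounds.** Let $K_w$ be $B_{Xw}$ for uniform or general moves, and $\bar B_{Xw}$ for nearly uniform moves. In each case, $K_w$ is reversible for $\pi_{Xw}$ and $\frac1{2\kappa}$-competitive, and $K_w(y,z)$ is nondecreasing in $r$. The MH kernel also has these properties, so the argument covers the method with ratios too. The expected gradient is
$$\Psi(w)=\mathbb E\sum_zK_w(y,z)X^\top(z-y).$$

Fix an instance and $X$, and put $F_w(y,z)=\pi_{Xw^\star}(y)K_w(y,z)$. Orient each edge so that $x=\langle w-w^\star,X^\top(z-y)\rangle\ge0$. For $\|w\|\le1$, we have $x\le2$.

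Reversibility gives $F_w(z,y)=e^{-x}F_w(y,z)$, and monotonicity gives $F_w(y,z)\ge F_{w^\star}(y,z)$. The contribution of this edge to $\langle w-w^\star,\Psi(w)\rangle$ is therefore
$$x(1-e^{-x})F_w(y,z)\ge\frac{x^2}{6\kappa}\,\pi_{Xw^\star}(y)P_{Xw^\star}(y,z).$$
Summing over edges and using regularity,
$$\langle w-w^\star,\Psi(w)\rangle\ge\mu'\|w-w^\star\|^2,\qquad\mu'=\mu/(12\kappa).$$

Propositions 1 and 3 give unbiased estimates of $\Psi(w)$ from one fresh example, with second moment at most a constant $G^2$. Run stochastic gradient descent with step sizes $1/(\mu'i)$, projected onto the unit ball. The errors $e_i=\mathbb E\|w_i-w^\star\|^2$ satisfy
$$e_{i+1}\le(1-2/i)e_i+G^2/(\mu'i)^2.$$
By induction, $e_{i+1}\le G^2/(\mu'^2i)$. Thus $O(\varepsilon^{-2})$ examples suffice.

The expected cost per example is $O(\sqrt D)$ for uniform moves and $O(\Phi(D)L^3)$ for nearly uniform moves. For general moves, replacing $w^\star$ by $w$ changes $r$, and hence (3), by a factor of at most $e^2$. The expected cost is then at most $1+e^2D$.

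**Lower bounds: two hypotheses.** Take the pair of Lemma 2 for the class, and let $X$ be the first basis vector. Set $\varepsilon_0=g/24$ and $\delta=12\varepsilon/g\le1/2$. For $\zeta\in\{0,\delta\}$, put
$$\sigma_\zeta=\tfrac{1-\zeta}2\sigma_-+\tfrac{1+\zeta}2\sigma_+,\qquad w(\zeta)=-\ln(1+\zeta g)\in[-1,0].$$
Under hypothesis $\zeta$, the true parameter is $w=w(\zeta)$, and $p$ has law proportional to $(D+e^wn(p))\,\sigma_\zeta(dp)$. The sign of an example is its mixture component.

Both problems are $\mu$-regular. Indeed, an MH step from the label changes level with probability
$$\frac{2D\sum_z\min(p(z),e^w/D)}{D+e^wn(p)}\ge\frac2{1+e}\sum_z\min(p(z),1/D)\ge\frac1{6\kappa}.$$

**Lower bounds: information.** The joint law of the label's level and $p$ is proportional to $D\,\sigma_\zeta(dp)$ at level 0, and to $e^wn(p)\,\sigma_\zeta(dp)$ at level 1. This has three consequences.

- The odds of level 1 equal $\bar n/D$ under both hypotheses.
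- Given the level and the sign, the pattern has the law defined in Appendix A.2, under both hypotheses.
- Given the level, the log-odds of sign $+$ differ between the hypotheses by $\ln\frac{1+\delta}{1-\delta}\le3\delta$.

Two Bernoulli laws whose log-odds differ by $x$ have relative entropy at most $x^2/8$. In the simulation of Appendix A.2, the levels, couplings and auxiliary randomness have the same law under both hypotheses. Given these, the signs are independent and are read only when examples are opened. By the chain rule, the relative entropy between the two runs is at most
$$\tfrac98\delta^2\,\mathbb E_{\zeta=0}[\#\text{opened examples}].$$

On the other hand, $|w(\delta)-w(0)|\ge\delta g/2=6\varepsilon$. The event $|\hat w-w(0)|<3\varepsilon$ thus has probability at least $8/9$ under $\zeta=0$, and at most $1/9$ under $\zeta=\delta$. By Pinsker's inequality, the relative entropy is at least $2(7/9)^2>1$. Lemma 1 now gives
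$$M(\varepsilon)\ge\frac m{20}\cdot\frac8{9\delta^2}=\frac{mg^2}{3240\,\varepsilon^2}.$$
This proves cases 1 and 3. In case 2, $mg^2=\Omega(De^{-L/k-2\lambda k})$, and the choice of $k$ gives $L/k+2\lambda k\le\sqrt{8\lambda L}+2\lambda$. Hence $mg^2=\Omega(\Phi(D))$. ∎

### A.6 Proof of Proposition 5

Let $a$ be a unit modulo $N$, and let $Q$ be the group of squares of units. Define $\mathcal Y_0=\{0\}\times Q$ and $\mathcal Y_1=\{1\}\times(Q\cup aQ)$, written in binary. Take $\varphi=0$, and let $X$ be the first basis vector.

A move returns a uniform element of the other level. It can be generated in expected polynomial time as $x^2$ or $a^bx^2$, for a uniform unit $x$ and a fair bit $b$.

Generate labels by choosing a fair level and then a uniform element of that level. These labels have law $\pi_{Xw^\star}$ with $e^{w^\star}=|\mathcal Y_0|/|\mathcal Y_1|$. Thus $w^\star=0$ if $a\in Q$, and $w^\star=-\ln2$ otherwise. At this parameter MH accepts every move, so the problem is $1$-regular.

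The code and the labels can be produced from $(N,a)$ alone. By Markov's inequality, comparing the learner's output with $-\frac12\ln2$ decides whether $a\in Q$ with error probability below $1/10$. ∎
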